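# How Many Mixing Sets Must Be Blended? The Strength of $k$-Row Inequalities for Chance Constrained Programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

A chance-constrained program with a finitely distributed, nonnegative right-hand side gives rise to one mixing set per row, and these sets share a $0-1$ knapsack. Blending produces facets that involve two rows. We ask how many rows the facets must involve in order to approximate the whole convex hull. Suppose that at most $p$ scenarios can be violated. Let $G(p,k)$ be the worst-case factor by which the continuous variables of a point satisfying all valid inequalities on at most $k$ rows must be scaled to bring it into the hull. For $p\to\infty$ and $k=o(\sqrt p)$ we prove that $G(p,k)=(1+o(1))\,p\,k^k/(k+1)^{k+1}$. Thus single-row facets leave a gap of about $p/4$, and two-row facets leave about $4p/27$. For all $p$ and $k$ we prove that $G(p,k)\le 1+O(p/k+\sqrt{p/k})$, whatever the probabilities and the numbers of rows and scenarios. This order is attained for all $k$ up to a small constant times $p^2$. We also show that, for fixed $k$, the inequalities with $o(p)$ negative coefficients on the binary variables leave a worst-case gap of $(1-o(1))p$.

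**Keywords:** Mixed-integer programming, Chance constraints, Mixing set, Blending, Strength of cutting planes

## 1 Introduction

A joint chance constraint asks that several random requirements be met together with a prescribed probability. With a random right-hand side, the chance-constrained program (CCP) reads

$$\min\{\mathbf c^T\mathbf x:\ \mathbf y=\mathbf A\mathbf x,\ \ \mathbb P\{\mathbf y\ge \mathbf h(\omega)\}\ge 1-\tau,\ \ \mathbf x\in\mathbf X\},$$

where $\mathbf A$ has $d$ rows. We write $[i,j]$ for the integers from $i$ to $j$, and $a^+=\max\{a,0\}$. Suppose that there are $n$ scenarios, and that scenario $i$ has probability $\pi_i$ and right-hand side $(h_{1i},\dots,h_{di})\ge \mathbf 0$. A binary variable $z_i$ allows scenario $i$ to be violated. Put

$$Z=\Big\{\mathbf z\in\{0,1\}^n:\sum_{i=1}^n\pi_iz_i\le\tau\Big\},\qquad f_r(\mathbf z)=\max_{i\in[1,n]}h_{ri}(1-z_i).$$

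For a set of rows $D\subseteq[1,d]$, let

$$\mathcal Q_D=\{(\mathbf y,\mathbf z)\in\mathbb R^d\times Z:\ y_r\ge f_r(\mathbf z)\ \ \forall r\in D\}.$$

The mixed-integer formulation of CCP is built on $\mathcal Q=\mathcal Q_{[1,d]}$, and each $\mathcal Q_{\{r\}}$ is a mixing set with a $0-1$ knapsack. Throughout, $p\ge1$ is an integer such that no vector in $Z$ has more than $p$ ones.

### 1.1 Single mixing sets and blending

Mixing sets go back to Günlük and Pochet [11]. Without the knapsack, the star inequalities of the individual rows describe the convex hull for every $d$ [3]. With the knapsack, large families of single-row facets were found in [1, 14, 15, 19]. Inequalities that involve several rows were obtained by aggregation in [14] and from a linking constraint in [13].

Zhao, Huang and Zeng [19] introduced the *blending inequalities* that motivate this paper. They add single-row inequalities that share a term $1-z_\theta$, and then remove one copy of that term. For two rows and equal probabilities, they give conditions under which the result defines a facet. They also observe that facets obtained from any subset of the rows remain facets of $\mathrm{conv}(\mathcal Q)$ [19, Proposition 1.1].

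One may therefore hope to build the hull from small groups of rows. The next example shows that this cannot be done exactly, even for $p=2$.

**Example 1** Take $n=2d+1$ equally likely scenarios, $\tau=2/n$ and $\theta=n$. Let $h_{ri}=1$ for $i\in\{2r-1,2r\}$, and $h_{ri}=0$ otherwise. In a point of $\mathcal Q$ at most one $y_r$ is below $1$, and if one is, then $z_\theta=0$. Hence

$$\sum_{r=1}^d y_r+(1-z_\theta)\ge d$$

is valid. It is tight at $(\mathbf 1,e_\theta)$, at $(\mathbf 1,e_\theta+e_i)$ for $i\le 2d$, and at $(\mathbf 1-e_r,e_{2r-1}+e_{2r})$ for $r\le d$. These are $n+d$ affinely independent points, so this facet involves all $d$ rows.

### 1.2 The $k$-row closure

We ask instead how well small groups of rows approximate the hull. A valid inequality $\boldsymbol\beta^T\mathbf y+\boldsymbol\alpha^T\mathbf z\ge b$ for $\mathcal Q$ is a *$k$-row inequality* if at most $k$ of the $\beta_r$ are nonzero. Its *anchors* are the scenarios with $\alpha_i<0$, such as $\theta$ above. For $k\ge1$, the points satisfying all $k$-row inequalities form the set

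$$\mathcal P_k=\bigcap_{|D|\le k}\mathrm{conv}(\mathcal Q_D).$$

When $\mathcal Q$ is full-dimensional, the observation from [19] shows that $\mathcal P_k$ is described by the facets of $\mathrm{conv}(\mathcal Q)$ that involve at most $k$ rows.

**Definition 1** The *gap* $G(p,k)$ is the least $\rho\ge1$ such that

$$(\mathbf y,\mathbf z)\in\mathcal P_k\ \Longrightarrow\ (\rho\mathbf y,\mathbf z)\in\mathrm{conv}(\mathcal Q)$$

for all $n,d,\boldsymbol\pi,\tau$ and $\mathbf h\ge\mathbf 0$ for which at most $p$ scenarios can be violated.

The gap is nondecreasing in $p$ and nonincreasing in $k$. It follows Goemans' way of comparing relaxations [10]. For instance, let $\mathbf X=\mathbb R^m_+$ and $\mathbf c\ge\mathbf 0$. Then the bound on CCP obtained from $\mathrm{conv}(\mathcal Q)$ is at most $G(p,k)$ times the bound obtained from $\mathcal P_k$.

Hierarchies that convexify several rows at a time were proposed by Vielma, Ahmed and Nemhauser [18]. We know of no earlier estimate of their strength in terms of $p$ and $k$. The benchmark is the factor $p+1$ of Ahmed and Xie [2] for the continuous relaxation of equiprobable covering problems. Dey, Molinaro and Wang [9] study inequalities that are sparse in all variables, whereas ours may be dense in $\mathbf z$.

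The closest general tool is sparsification. Each $f_r$ is a seminorm of $\mathbf 1-\mathbf z$, so the theorem of Jambulapati et al. [12] can be used to obtain a factor $1+\varepsilon$ from $\varepsilon^{-2}n\,\mathrm{polylog}(n/\varepsilon)$ rows. See [4, 16] for recent related results. This count depends on $n$, and it gives no information when $k<p$.

### 1.3 Main contributions and outline

Let

$$\gamma_k=\max_{0\le\sigma\le1}\sigma(1-\sigma)^k=\frac{k^k}{(k+1)^{k+1}}\ \ge\ \frac1{e(k+1)}.$$

- In Section 2, we prove that $G(p,k)\le\gamma_kp+k+1$, and that this is asymptotically exact when $k=o(\sqrt p)$. For fixed $k$, the improvement over $p+1$ disappears asymptotically if only $o(p)$ anchors are allowed.
- In Section 3, we prove that $G(p,k)\le1+O(p/k+\sqrt{p/k})$ for all $p$ and $k$. There is no logarithmic factor and no dependence on $n$, $d$, $\boldsymbol\pi$ or $\mathbf h$.
- In Section 4, we prove a matching lower bound for $k\le\kappa p^2$, where $\kappa>0$ is an absolute constant. Hence, for $p^{-1/2}\le\varepsilon\le p$, the number of rows needed to guarantee a factor $1+\varepsilon$ is $\Theta(p/\varepsilon+p/\varepsilon^2)$.

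The upper bounds hold for general probabilities. The lower bounds use only equal probabilities, $0-1$ right-hand sides and the objective $\sum_ry_r$. Section 5 lists open questions.

## 2 Inequalities with few rows

For $\mathbf z\in\mathrm{conv}(Z)$, let $\mathcal M(\mathbf z)$ be the polytope of probability distributions on $Z$ with mean $\mathbf z$. For such a distribution $\mu$, put $F_r(\mu)=\mathbb E_{\boldsymbol\zeta\sim\mu}f_r(\boldsymbol\zeta)$. This is linear in $\mu$. By the definition of a convex hull,

$$(\mathbf y,\mathbf z)\in\mathrm{conv}(\mathcal Q_D)\iff\text{some }\mu\in\mathcal M(\mathbf z)\text{ has }F_r(\mu)\le y_r\ \ \forall r\in D.\tag{1}$$

For the upper bounds we fix a point $(\mathbf y,\mathbf z)\in\mathcal P_k$ and write $u_i=1-z_i$. Then $y_r\ge u_ih_{ri}$ for all $r$ and $i$. If $y_r=0$, then $F_r$ vanishes on $\mathcal M(\mathbf z)$, and we delete row $r$. We divide every other row by $y_r$. This justifies the following normalization.

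**Assumption 1** We have $\mathbf y=\mathbf 1$, and $u_ih_{ri}\le1$ for all $r$ and $i$.

Call a polytope $\mathcal M\subseteq\mathcal M(\mathbf z)$ *$K$-consistent* if, for every $D$ with $|D|\le K$, some $\mu\in\mathcal M$ has $F_r(\mu)\le1$ for all $r\in D$. By (1), $\mathcal M(\mathbf z)$ is $k$-consistent, and our task is to find one $\mu$ for which $\max_rF_r(\mu)$ is small. For nonempty $\mathcal M$, the minimax theorem gives

$$\min_{\mu\in\mathcal M}\max_rF_r(\mu)=\max_{w}\min_{\mu\in\mathcal M}\sum_rw_rF_r(\mu),\tag{2}$$

where $w$ ranges over the probability vectors on $[1,d]$.

The first bound samples the rows, as Clarkson [6] samples the constraints of a linear program.

**Theorem 2.1** For all $p,k\ge1$, we have $G(p,k)\le\gamma_kp+k+1$.

**Proof** For a row $s$ and a set of rows $D$, define

$$\delta_i(s,D)=\Big(h_{si}-\max\big(\{1\}\cup\{h_{ri}:r\in D\}\big)\Big)^+ .$$

If $\zeta_i=0$, then $h_{si}\le1+\sum_{r\in D}f_r(\boldsymbol\zeta)+\delta_i(s,D)$. Hence every $\boldsymbol\zeta\in Z$ satisfies

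$$f_s(\boldsymbol\zeta)\le1+\sum_{r\in D}f_r(\boldsymbol\zeta)+\sum_{i=1}^n\delta_i(s,D)(1-\zeta_i).\tag{3}$$

Fix $w$. Draw $s,r_1,\dots,r_k$ independently from $w$, and let $D=\{r_1,\dots,r_k\}$. Choose $\mu_D\in\mathcal M(\mathbf z)$, depending only on $D$, with $F_r(\mu_D)\le1$ for all $r\in D$. By (3),

$$\mathbb E\sum_rw_rF_r(\mu_D)=\mathbb EF_s(\mu_D)\le1+k+\sum_{i=1}^nu_i\,\mathbb E\,\delta_i(s,D).$$

Consider a scenario with $u_i>0$, and put $\sigma_i(t)=\mathbb P\{h_{si}>t\}$. By Assumption 1, $\sigma_i(t)=0$ for $t\ge1/u_i$. Therefore

$$u_i\,\mathbb E\,\delta_i(s,D)=u_i\int_1^{1/u_i}\sigma_i(t)\big(1-\sigma_i(t)\big)^k\,dt\le\gamma_k(1-u_i)=\gamma_kz_i.$$

Since $\sum_iz_i\le p$, some $D$ satisfies $\sum_rw_rF_r(\mu_D)\le1+k+\gamma_kp$. The theorem follows from (2) and (1). □

Taking $D=\emptyset$ in (3) gives a bound that we use later:

$$F_s(\mu)\le1+\sum_iu_i(h_{si}-1)^+\le1+\sum_iz_i\le1+p\qquad\forall s,\ \forall\mu\in\mathcal M(\mathbf z).\tag{4}$$

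We turn to lower bounds. For a $0-1$ matrix $\mathbf h$, call $S_r=\{i:h_{ri}=1\}$ the *tail* of row $r$. In the rest of this section there are $n=p+1$ equally likely scenarios and $\tau=p/n$. Thus the knapsack only requires that some scenario be satisfied.

**Lemma 2.1** Let $\sigma,a>0$. Suppose that every scenario lies in at least $\sigma d$ tails, and that every union of at most $k$ tails misses at least $a$ scenarios. Then $G(p,k)\ge\sigma(a+1)$.

**Proof** We may round $a$ up to an integer. Some tail is nonempty, so $a<n$. Set $y_r=1/(a+1)$ and $z_i=a/(a+1)$ for all $r$ and $i$.

Given $D$ with $|D|\le k$, pick $a$ scenarios outside the tails of $D$. Partition $[1,n]$ into these $a$ singletons and one remaining part. Choose one of the $a+1$ parts uniformly, and let $\zeta_i=0$ exactly on that part. This distribution has mean $\mathbf z$. For $r\in D$, we can have $f_r(\boldsymbol\zeta)=1$ only when the remaining part is chosen. So $(\mathbf y,\mathbf z)\in\mathcal P_k$ by (1).

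At this point $\sum_ry_r=d/(a+1)$, while $\sum_ry_r\ge\sigma d$ on $\mathcal Q$. □

**Lemma 2.2** Let $k\le p$ and $0<\sigma<1$. Put $\lambda_1=\sqrt{\ln n}/n$ and $\lambda_2=\sqrt{2k\ln n/n}$. There is a list of $d=n^2$ tails such that every scenario lies in at least $(\sigma-\lambda_1)d$ of them, and every union of at most $k$ of them misses at least $((1-\sigma)^k-\lambda_2)n$ scenarios.

**Proof** Let the $h_{ri}$ be independent and equal to $1$ with probability $\sigma$. By Hoeffding's inequality, a given scenario fails with probability at most $e^{-2\lambda_1^2d}=n^{-2}$. A given set of $k$ rows fails with probability at most $e^{-2\lambda_2^2n}=n^{-4k}$. The total failure probability is at most $n^{-1}+n^{-2k}<1$. □

**Theorem 2.2** With $n=p+1$, the following bounds hold.

1. $G(p,1)\ge(p+3)/4$.
2. $G(p,k)\ge p/(8k)$ for $k\le p/2$.
3. $G(p,k)\ge\gamma_kn-3\sqrt{n\ln n/k}$ for $k\le p$.

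**Proof** Take all $m$-element subsets of $[1,n]$ as tails, where $m\ge1$ and $km<n$. Lemma 2.1 gives $G(p,k)\ge m(n-km+1)/n$. For $k=1$ and $m=\lceil n/2\rceil$, this is at least $(n+2)/4$. For $k\le p/2$ and $m=\lfloor n/(2k)\rfloor\ge n/(4k)$, it is at least $m/2\ge p/(8k)$.

For the third bound, we may assume that its right-hand side is positive. Apply Lemma 2.2 with $\sigma=1/(k+1)$. We have

$$n\sigma\lambda_2+n\lambda_1\le(\sqrt2+1)\sqrt{n\ln n/k}<\gamma_kn,$$

so $\sigma-\lambda_1$ and $(1-\sigma)^k-\lambda_2$ are both positive. Lemma 2.1 then gives

$$G(p,k)\ge(\sigma-\lambda_1)\big((1-\sigma)^k-\lambda_2\big)n\ge\gamma_kn-n\sigma\lambda_2-n\lambda_1.\qquad\square$$

**Corollary 2.2.1** We have $\frac p4+\frac34\le G(p,1)\le\frac p4+2$. If $p\to\infty$ and $k=o(\sqrt p)$, then $G(p,k)=(1+o(1))\gamma_kp$.

**Proof** Combine Theorems 2.1 and 2.2. When $k=o(\sqrt p)$, both error terms are $o(p/k)$. □

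Since $\gamma_2=4/27$, adding all two-row facets to all single-row facets improves the worst-case gap by a factor that tends to $27/16$.

Inequality (3) replaces a row by other rows and by many terms $\delta_i(1-z_i)$. In contrast, the inequalities separated in [19, Corollaries 2.2.1 and 4.2.1] have one anchor each. The next result shows that many anchors are necessary.

**Proposition 2.1** Fix $k$, and let $\ell=o(p)$. Consider the relaxation given by $\mathbf z\in\mathrm{conv}(Z)$ and all $k$-row inequalities with at most $\ell$ anchors. Its worst-case gap, in the sense of Definition 1, is $(1-o(1))p$ as $p\to\infty$.

**Proof** The inequalities $y_r+h_{ri}z_i\ge h_{ri}$ have no anchors. So (4) applies, and the gap is at most $p+1$.

Now fix $\sigma\in(0,1)$ and take the tails of Lemma 2.2. For large $p$, any $k$ of them miss more than $\ell$ scenarios. We claim that the point with $y_r=1/n$ and $z_i=1-1/n$ for all $r,i$ lies in the relaxation. Its $\mathbf z$-part is the average of the vectors $\mathbf 1-e_i\in Z$.

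Take a valid inequality with rows $D$, $|D|\le k$, and at most $\ell$ anchors. Choose a scenario $j$ that is not an anchor and lies outside the tails of $D$. Average the points $(\mathbf 1,\mathbf 0)$ and $((h_{1j},\dots,h_{dj}),\mathbf 1-e_j)$ of $\mathcal Q$ with weights $1/n$ and $1-1/n$. The average agrees with $(\mathbf y,\mathbf z)$ in $y_r$ for $r\in D$ and in $z_i$ for $i\ne j$, and it has $z_j=0$. Since $\alpha_j\ge0$, the point $(\mathbf y,\mathbf z)$ also satisfies the inequality. This proves the claim.

Comparing the values of $\sum_ry_r$ shows that the gap is at least $(\sigma-\lambda_1)n$. Finally, $\sigma$ can be taken arbitrarily close to $1$. □

## 3 Inequalities with many rows

The term $k+1$ keeps the bound of Theorem 2.1 from falling below order $\sqrt p$. In this section we give a different argument that works for every $k$. We encode a distribution $\mu$ by the first arrival times of a Poisson process. This device underlies de Haan's representation of max-stable vectors [8] and Cohen's size estimators [7]. The encoding reduces the comparison of sampled and unsampled rows to a question about orthants.

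We use the following uniform law of large numbers [17, Theorem 8.3.23]. Let $\mathcal A$ be a family of subsets of a finite set, with VC dimension at most $v$, where $v\ge1$. Let $\hat w$ be the empirical distribution of $K$ independent samples from a distribution $w$. Then

$$\mathbb E\max_{A\in\mathcal A}|w(A)-\hat w(A)|\le C_0\sqrt{v/K},\tag{5}$$

where $C_0\ge1$ is an absolute constant. Put $C_1=3\cdot10^5C_0^2$.

For a finite index set $N$ and an integer $m\ge0$, let $\mathcal O_m$ be the following family of orthants $\{\mathbf x\in\mathbb R^N:\mathbf x\le\mathbf a\}$. The vector $\mathbf a$ may have infinite entries, and there must be a number $a_0$ such that $a_i\ge a_0$ for all $i\in N$, with equality for all but at most $m$ indices.

**Lemma 3.1** The VC dimension of $\mathcal O_m$ is at most $m+1$.

**Proof** Suppose that $\mathbf x^1,\dots,\mathbf x^v$ are shattered. For each $j$, let $\mathbf a^j$ define an orthant that contains all these points except $\mathbf x^j$. Pick $i_j$ with $x^j_{i_j}>a^j_{i_j}$. Then $\mathbf x^j$ is the unique largest point in coordinate $i_j$, so the indices $i_j$ are distinct.

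Relabel so that $x^1_{i_1}$ is the smallest of the numbers $x^j_{i_j}$. For $j\ge2$,

$$a^1_{i_j}\ge x^j_{i_j}\ge x^1_{i_1}>a^1_{i_1}\ge a^1_0.$$

So $v-1$ entries of $\mathbf a^1$ exceed $a_0^1$, and $v-1\le m$. □

The main step halves the excess over $1$, provided that a bound on the excess is already known.

**Lemma 3.2** Under Assumption 1, let $0<\eta\le p$. Let $\mathcal M\subseteq\mathcal M(\mathbf z)$ be a polytope on which $F_r\le1+\eta$ for all $r$. If $\mathcal M$ is $K$-consistent for an integer $K\ge C_1p(\eta^{-1}+\eta^{-2})$, then some $\mu\in\mathcal M$ has $F_r(\mu)\le1+\eta/2$ for all $r$.

**Proof** Fix a probability vector $w$ on the rows, and set

$$b=\frac1{8+\eta},\qquad q=8b,\qquad t=\ln\frac87,\qquad\delta=\frac{\eta}{64+16\eta}.$$

We generate the following random objects.

- Draw rows $r_1,\dots,r_K$ independently from $w$, with empirical distribution $\hat w$. Choose $\mu\in\mathcal M$, as a function of this sample, with $F_{r_j}(\mu)\le1$ for all $j$.
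- Given the sample, let $s_1<s_2<\cdots$ be the arrivals of a Poisson process of rate $t$ on $(0,\infty)$. Give them independent marks $\boldsymbol\zeta^1,\boldsymbol\zeta^2,\dots$ with law $\mu$. Let $T_i=\min\{s_j:\zeta^j_i=0\}$, with $\min\emptyset=\infty$.
- Independently of all this, form $N\subseteq[1,n]$ by including each scenario independently with probability $q$.

Define the random set of rows

$$A=\{r:\ h_{ri}>T_i\text{ for some }i\in N\}.$$

Let $f^N_r(\boldsymbol\zeta)=\max_{i\in N}h_{ri}(1-\zeta_i)$, which is $0$ if $N=\emptyset$, and let $F^N_r(\mu)$ be its mean under $\mu$. Row $r$ belongs to $A$ exactly when some arrival satisfies $s_j<f_r^N(\boldsymbol\zeta^j)$. The number of such arrivals is Poisson with mean $tF^N_r(\mu)$. Thus

$$\mathbb P\{r\notin A\mid\text{sample},N\}=e^{-tF^N_r(\mu)}.\tag{6}$$

*Sampled rows.* Since $F^N_{r_j}(\mu)\le1$, equation (6) gives

$$\mathbb E\,\hat w(A)\le1-e^{-t}=\tfrac18.\tag{7}$$

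*All rows.* Condition on the sample and fix a row $r$. For each $\boldsymbol\zeta$, choose an index $i(\boldsymbol\zeta)$ that attains the maximum in $f_r(\boldsymbol\zeta)$. Put

$$g_i=\mathbb E_{\boldsymbol\zeta\sim\mu}\big[h_{ri}(1-\zeta_i)\,\mathbb 1\{i(\boldsymbol\zeta)=i\}\big].$$

Then $0\le g_i\le u_ih_{ri}\le1$. Moreover, $\sum_ig_i=F_r(\mu)$ and $F^N_r(\mu)\ge\sum_{i\in N}g_i$. Average (6) over $N$ and use the concavity of $x\mapsto x^{g_i}$ to get

$$\mathbb P\{r\notin A\mid\text{sample}\}\le\prod_i\big(1-q+qe^{-tg_i}\big)\le\prod_i\big(1-q+qe^{-t}\big)^{g_i}=(1-b)^{F_r(\mu)}.$$

The function $x\mapsto1-(1-b)^x$ is concave and vanishes at $0$. Also $(1-b)^\eta\le e^{-b\eta}\le1/(1+b\eta)$. For $0\le x\le1+\eta$, it follows that

$$1-(1-b)^x\ge\frac{x}{1+\eta}\Big(1-\frac{1-b}{1+b\eta}\Big)=\frac{bx}{1+b\eta}=\frac{x}{8+2\eta}.$$

Taking $x=F_r(\mu)$ and averaging over $r$ and the sample, we obtain

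$$\mathbb E\sum_rw_rF_r(\mu)\le(8+2\eta)\,\mathbb E\,w(A).\tag{8}$$

*Comparison of $w(A)$ and $\hat w(A)$.* We have $T_i\ge s_1$, with equality unless $\zeta^1_i=1$. Let $B$ be the number of $i\in N$ with $\zeta^1_i=1$. Then $B\le p$ and $\mathbb EB\le qp$. Put $m=\lfloor32qp\rfloor$. If $q\ge1/32$, then $B\le m$ always. Otherwise $\eta>4$, and Markov's inequality gives $\mathbb P\{B>m\}\le1/32\le\delta$.

When $B\le m$, the complement of $A$ has the form $\{r:(h_{ri})_{i\in N}\in O\}$ with $O\in\mathcal O_m$. The set $N$ is independent of the sample, so we may condition on $N$ and apply Lemma 3.1 and (5). This yields

$$\mathbb E[w(A)-\hat w(A)]\le\delta+C_0\sqrt{(m+1)/K}.$$

Since $\eta\le p$, we have $qp\ge8/9$. Hence $m+1\le34qp=272p/(8+\eta)$, and

$$\frac{C_0^2(m+1)}{\delta^2}\le272\cdot256\,C_0^2\,p\,\frac{4+\eta}{\eta^2}\le C_1p(\eta^{-1}+\eta^{-2})\le K.$$

Therefore $\mathbb E[w(A)-\hat w(A)]\le2\delta$. Together with (7) and (8), this gives

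$$\mathbb E\sum_rw_rF_r(\mu)\le(8+2\eta)\Big(\frac18+2\delta\Big)=1+\frac\eta2.$$

So for every $w$, some $\mu\in\mathcal M$ has $\sum_rw_rF_r(\mu)\le1+\eta/2$. The lemma follows from (2). □

The lemma applies to any consistent polytope. We can therefore reserve part of the row budget for later use and apply it repeatedly.

**Theorem 3.1** If $\varepsilon>0$ and $k\ge4C_1p(\varepsilon^{-1}+\varepsilon^{-2})$, then $G(p,k)\le1+\varepsilon$. Consequently, for all $p,k\ge1$,

$$G(p,k)\le1+8C_1\Big(\frac pk+\sqrt{\frac pk}\Big).$$

**Proof** By (4), we may assume that $\varepsilon<p$. Let $\eta_j=p/2^j$, and let $J$ be the first index with $\eta_J\le\varepsilon$. Define

$$\mathcal M_j=\{\mu\in\mathcal M(\mathbf z):F_r(\mu)\le1+\eta_j\ \ \forall r\},\qquad K_j=\big\lceil C_1p(\eta_j^{-1}+\eta_j^{-2})\big\rceil.$$

The number being rounded is at least $1$, so rounding at most doubles it. Since $\eta_{J-1}>\varepsilon$, summing two geometric series gives

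$$K_0+\dots+K_{J-1}\le4C_1p(\varepsilon^{-1}+\varepsilon^{-2})\le k.$$

Put $k_j=k-K_0-\dots-K_{j-1}$. We show by induction that $\mathcal M_j$ is $k_j$-consistent for $j\in[0,J]$. By (4), $\mathcal M_0=\mathcal M(\mathbf z)$, which settles $j=0$.

Suppose that the claim holds for some $j<J$, and let $|D|\le k_{j+1}$. The polytope

$$\mathcal M=\{\mu\in\mathcal M_j:F_r(\mu)\le1\ \ \forall r\in D\}$$

is $K_j$-consistent, because $D$ together with any $K_j$ further rows has at most $k_j$ rows. By Lemma 3.2, $\mathcal M$ meets $\mathcal M_{j+1}$. Since $D$ was arbitrary, $\mathcal M_{j+1}$ is $k_{j+1}$-consistent.

As $k_J\ge0$, the set $\mathcal M_J$ is nonempty. The first statement now follows from (1). For the second, take $\varepsilon=8C_1(p/k+\sqrt{p/k})$. Then $4C_1p/\varepsilon$ and $4C_1p/\varepsilon^2$ are each at most $k/2$. □

**Remark 1** (i) Theorems 2.1 and 3.1 use only the fact that the vectors in $Z$ have at most $p$ ones. They remain true under arbitrary further constraints on $\mathbf z$.

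(ii) Let $y_r\ge l_r$ be the quantile bounds of [15]. Replacing $h_{ri}$ by $(h_{ri}-l_r)^+$ translates both $\mathcal Q$ and $\mathcal P_k$ by $-\mathbf l$ in the $\mathbf y$-variables. So in both theorems it suffices to scale the excess $\mathbf y-\mathbf l$.

## 4 A matching lower bound

Theorem 2.2 shows that the term $p/k$ in Theorem 3.1 is needed. We now show that the term $\sqrt{p/k}$ is needed as well. The rows come from a random signed graph. For small sets of rows we use a Gaussian construction that Carlson et al. [5] used to find large cuts in degenerate graphs.

**Theorem 4.1** If $m\ge1$ and $k$ are integers with $2m\le k\le10^{-8}m^2$, then

$$G(2m,k)\ge1+2\cdot10^{-4}\sqrt{m/k}.$$

**Proof** Put $\alpha=10^{-4}$, $\Delta=k/(\alpha^2m)$ and $\delta=\alpha\Delta$. Then $2\cdot10^8\le\Delta\le m$ and $k=\alpha m\delta$.

Take disjoint vertex sets $V_1$ and $V_2$ of size $m$. Independently, join each pair $(v,v')\in V_1\times V_2$ with probability $\Delta/m$, and give each edge a uniform sign $s_{vv'}\in\{\pm1\}$. Let $E$ be the edge set.

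The scenarios are the $4m$ pairs $(v,a)$ with $v\in V_1\cup V_2$ and $a=\pm1$. They are equally likely and $\tau=1/2$, so at most $2m$ can be violated. Each edge gives two $0-1$ rows, with tails $\{(v,a),(v',s_{vv'}a)\}$ for $a=\pm1$. Thus $d=2|E|$. For a set $X$ of scenarios, let $W(X)$ be the number of tails contained in $X$.

We claim that the following three properties hold together with positive probability.

1. $|E|\ge m\Delta-m\sqrt\Delta$.
2. $W(X)\le m\Delta/2+4m\sqrt\Delta$ whenever $|X|\le2m$.
3. Every nonempty vertex set $U$ with $|U|\le\alpha m$ spans fewer than $\delta|U|$ edges.

The first property fails with probability at most $1/m$, by Chebyshev's inequality.

For the second, $X$ contains at most $m^2$ pairs of scenarios from opposite sides, and each such pair is a tail with probability $\Delta/(2m)$. So $W(X)$ has mean at most $m\Delta/2$. It is a sum, over $V_1\times V_2$, of independent variables with values in $\{0,1,2\}$, so its variance is at most $m\Delta$. By Bernstein's inequality, a given $X$ fails with probability at most

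$$\exp\Big(-\frac{16m^2\Delta}{2m\Delta+16m\sqrt\Delta/3}\Big)\le e^{-5m}.$$

There are at most $2^{4m}$ sets $X$, so the second property fails with probability at most $e^{-2m}$.

For the third, a set of $j\le\alpha m$ vertices spans at most $j^2\Delta/(4m)$ edges in expectation. By the Chernoff bound, the probability that some set of this size fails is at most

$$\Big(\frac{2em}{j}\Big)^j\Big(\frac{ej}{4\alpha m}\Big)^{\delta j}\le\Big[\frac{2e}{\alpha}\Big(\frac e4\Big)^{\delta}\Big]^j\le10^{-j},$$

where we used $\delta\ge2\cdot10^4$. The failure probabilities sum to less than $1$. Fix a signed graph with all three properties.

*The convex hull.* By the first two properties, $W(X)\le|E|/2+4.5m\sqrt\Delta$ and $|E|\ge\frac34m\Delta$. Hence $W(X)/d\le\frac14+3/\sqrt\Delta$ for every set $X$ of scenarios that can be violated. It follows that

$$\frac1d\sum_ry_r\ge\frac34-\frac3{\sqrt\Delta}\qquad\text{on }\mathrm{conv}(\mathcal Q).\tag{9}$$

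*The $k$-row closure.* Any $k$ rows come from a subgraph $H$ with at most $k$ edges. Every nonempty vertex set $U$ spans fewer than $\delta|U|$ edges of $H$. For $|U|\le\alpha m$ this is the third property, and for larger $U$ it follows from $k=\alpha m\delta$. So we can order the vertices such that each has at most $2\delta$ earlier neighbors in $H$.

Let $g_v$ be independent standard Gaussian variables, and put

$$\xi_v=g_v+\frac1{\sqrt{2\delta}}\sum_{v'}s_{vv'}g_{v'},$$

where the sum is over the earlier neighbors of $v$ in $H$. Violate the scenarios $(v,\mathrm{sign}\,\xi_v)$. Exactly $2m$ scenarios are violated, and each scenario is violated with probability $1/2$.

Each $\xi_v$ has variance at most $2$. Let $vv'$ be an edge of $H$, with $v'$ earlier. Since $H$ is bipartite, $g_{v'}$ is the only variable shared by $\xi_v$ and $\xi_{v'}$. So $\xi_v$ and $s_{vv'}\xi_{v'}$ have correlation $\chi\ge1/(2\sqrt{2\delta})$. For each of the two rows of this edge, the whole tail is violated with probability

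$$\frac14+\frac{\arcsin\chi}{2\pi}\ge\frac14+\frac1{20\sqrt\delta}=\frac14+\frac5{\sqrt\Delta}.$$

By (1), the point with all $y_r=\frac34-5/\sqrt\Delta$ and all $z_i=\frac12$ lies in $\mathcal P_k$. Comparison with (9) gives $G(2m,k)\ge1+2/\sqrt\Delta$, as required. □

**Corollary 4.1.1** There is an absolute constant $\kappa>0$ such that

$$G(p,k)=1+\Theta\Big(\frac pk+\sqrt{\frac pk}\Big)\qquad\text{for }1\le k\le\kappa p^2.$$

For $p^{-1/2}\le\varepsilon\le p$, the least $k$ with $G(p,k)\le1+\varepsilon$ is $\Theta(p/\varepsilon+p/\varepsilon^2)$. All implied constants are absolute.

**Proof** Both upper bounds follow from Theorem 3.1.

Let $m=\lfloor p/2\rfloor$. Choose $\kappa$ so small that $\kappa p^2\ge1$ implies $\max\{p,\kappa p^2\}\le10^{-8}m^2$. For $k\le p/16$, Theorem 2.2 gives $G(p,k)\ge p/(8k)\ge1+p/(16k)$. For $p\le k\le\kappa p^2$, apply Theorem 4.1. For $p/16<k<p$, use $G(p,k)\ge G(2m,p)\ge1+10^{-4}$. This proves the first statement.

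Now suppose that $G(p,k)\le1+\varepsilon$. If $k\le\kappa p^2$, the first statement gives $k=\Omega(p/\varepsilon+p/\varepsilon^2)$. If $k>\kappa p^2$, the same holds because $p/\varepsilon+p/\varepsilon^2\le2p^2$. □

**Remark 2** (i) The lower bounds do not depend on a large risk level. Add scenarios with zero right-hand side and with $z_i=0$, keeping the probabilities equal and the number of allowed violations fixed. This makes $\tau$ arbitrarily small and preserves the gaps.

(ii) They also persist for cumulative right-hand sides, as in lot-sizing. For $M\ge2$, replace $h_{ri}$ by $M^r(h_{ri}+2/M)$, which is nondecreasing in $r$. Some scenario is always satisfied in our instances, so $\mathcal Q$ and $\mathcal P_k$ undergo the same affine change of the variables $y_r$. For the objective $\sum_rM^{-r}y_r$, the ratio of the two bounds tends to its original value as $M\to\infty$.

## 5 Conclusion and future research

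An exact description of $\mathrm{conv}(\mathcal Q)$ may need facets that involve every row. For an approximate description, the number of rows needed is governed by the number $p$ of scenarios that can be violated. A fixed number $k$ of rows reduces the worst-case gap from about $p$ to about $\gamma_kp$, and this gain requires inequalities with many anchors. Any fixed approximation factor larger than $1$ requires $\Theta(p)$ rows, and that many suffice.

Three questions remain. First, we have not determined the leading constant once $k$ is of order $\sqrt p$ or larger, or the order of $G(p,k)-1$ when $k$ is much larger than $p^2$. Second, our results measure strength and do not provide a separation algorithm. The proof of Theorem 2.1 suggests choosing rows with probability proportional to their contribution to the objective, and this rule deserves a computational test. Third, our lower bounds are worst-case, and the number of rows needed for scenarios sampled from standard demand models is open.
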